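# Minimax Complexity of Markov Chain Monte Carlo Likelihood Optimization without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for stochastic gradient methods driven by Markov chain Monte Carlo (MCMC) involve ergodicity constants that are rarely known and may be exponentially large or infinite. We show that these constants are unnecessary for likelihood objectives. Suppose that the target can be sampled at the initial parameter, and that a chain *started at equilibrium* estimates the gradient to accuracy $\delta$ in $\tau(\delta)$ steps. For reversible kernels, an $\varepsilon$-stationary point of an $L$-smooth objective with initial gap $\Delta\ge1$ can then be found with $\mathcal O(L\Delta\varepsilon^{-2}\,\tau(c\varepsilon/\Delta))$ oracle calls. A multi-level annealing scheme gives the same bound for arbitrary invariant kernels, losing at most a squared logarithm. We prove a matching lower bound for all algorithms. In particular, for reversible kernels with stationary mean squared error $\sigma^2/n$, the minimax complexity is $\Theta(L\Delta^3\sigma^2\varepsilon^{-4})$. The results apply to Importance Weighted Autoencoders with unbounded weights.

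## 1 Introduction

Fitting a latent variable model or an energy-based model requires minimizing a function $V$ whose gradient is an expectation under an intractable distribution $\pi_\theta$. With independent samples, one number governs the problem. If the gradient estimator has variance $\sigma^2$, then $\mathcal O(L\Delta\sigma^2\varepsilon^{-4})$ samples give an $\varepsilon$-stationary point (Ghadimi and Lan, 2013), and this is optimal (Arjevani et al., 2023).

In practice, the samples come from a Markov kernel $P_\theta$, and the theory asks for much more than a variance bound. It uses regular solutions of Poisson equations (Karimi et al., 2019), control of the ergodicity rate as $\theta$ grows (Younes, 1999), projection onto fast-mixing parameters (Domke, 2015), or a finite mixing time (Dorfman and Levy, 2022; Beznosikov et al., 2023). Godichon-Baggioni et al. (2026) restart the chain at each iteration with a multi-level random length. They recover the $\varepsilon^{-4}$ rate, up to logarithms, under geometric ergodicity, and identify the unspecified ergodicity constants as their main theoretical limitation. These constants can be exponential in $\|\theta\|$ even when the gradient estimator has bounded asymptotic variance (Section 3.3).

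A separate literature studies annealing, which has long been used to estimate likelihoods (Neal, 2001) and also their gradients (Carbone et al., 2023). Sivak and Crooks (2012) related the lag of a slowly driven system to equilibrium autocorrelations, in linear response. Guo et al. (2025) bounded the error of annealed Langevin dynamics by a Wasserstein action, and Huang et al. (2024) used weak Poincaré inequalities. The closest result is that of He et al. (2026), who give action bounds for reversible jump chains. These sampling bounds assume reversible dynamics, and they do not determine the cost of optimization.

This paper asks what can be achieved when the only information on the chains is the mean squared error of their *stationary* averages. This is the direct analogue of the bounded variance assumption. It implies no spectral gap, drift condition, irreducibility or continuity of $\theta\mapsto P_\theta$. The contributions are as follows.

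- We introduce a multi-level annealing scheme, and bound its total variation error by the stationary error of the gradient estimator. The kernels need not be reversible.
- We deduce an optimization guarantee with explicit constants and no ergodicity assumption.
- We prove a lower bound for all algorithms and all error profiles. It matches for reversible kernels, and matches up to a squared logarithm in general. The accuracy that the chain must reach at equilibrium is of order $\varepsilon/\Delta$, rather than $\varepsilon$.
- We verify the assumption for the chain used in Importance Weighted Autoencoders, including cases where it is not geometrically ergodic.

Section 2 describes the setting and the algorithms. Section 3 states the upper and lower bounds, and Section 4 gives the application. Proofs are in the appendices.

## 2 Multi-level annealed optimization

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mu(f)=\int f\,\mathrm d\mu$, $\mathsf d_{\rm tv}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$, $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$ and $[K]=\{1,\dots,K\}$. We set $v/\|v\|=0$ when $v=0$. The initial parameter is $\theta_0=0$.

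**Likelihood optimization.** Let $(\mathbb X,\mathcal X,\nu)$ be a $\sigma$-finite measure space. For $\theta\in\mathbb R^d$, let $p_\theta(x)>0$ be measurable in $x$ and continuously differentiable in $\theta$. Assume that $p_\theta+\|\nabla p_\theta\|$ has a $\nu$-integrable majorant on each compact set of parameters. Define
$$
Z(\theta)=\int p_\theta\,\mathrm d\nu,\qquad \pi_\theta=\frac{p_\theta}{Z(\theta)},\qquad H_\theta=\nabla_\theta\log p_\theta .
$$
Fisher's identity gives $h(\theta):=\pi_\theta(H_\theta)=\nabla\log Z(\theta)$. We write $\bar H_\theta=H_\theta-h(\theta)$. The objective is
$$
V=V_0\pm\log Z,
$$
where the sign and the differentiable function $V_0$ are known. The minus sign covers latent variable models, and the plus sign covers energy-based models.

**Oracle.** For each $\theta$, let $P_\theta$ be a Markov kernel with $\pi_\theta P_\theta=\pi_\theta$, jointly measurable in $(\theta,x)$. An algorithm may be randomized and adaptive. Each of the following counts as one call:

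- a *draw* returns an independent sample from $\pi_0$;
- a *move* takes $(\theta,x)$ and returns a sample from $P_\theta(x,\cdot)$;
- an *evaluation* takes $(\theta,x)$ and returns $p_\theta(x)$ and $H_\theta(x)$.

Here $\theta$ is arbitrary and $x$ is any state returned earlier. This model includes persistent, restarted and branching chains, as well as importance reweighting. Draws are available, for instance, when the initial decoder ignores the latent variable or the initial energy has no interactions.

**Multi-level annealing.** To initialize a chain at $\theta$, we carry a draw from $\pi_0$ along the segment from $0$ to $\theta$. At random locations, the parameter is frozen and the chain runs for a dyadic number of steps.

> **Algorithm 1: Multi-level annealing**
>
> **Input:** $\theta$ and finitely many rates $\lambda_j\ge0$, $j\ge0$.
>
> 1. Draw $X\sim\pi_0$.
> 2. For each $j$, sample an independent Poisson process of rate $\lambda_j$ on $[0,1]$.
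> 3. Visit all the points in increasing order. At a point $s$ of process $j$, apply $2^j$ steps of $P_{s\theta}$ to $X$.
>
> **Output:** $X$.

The expected number of moves is $\sum_j2^j\lambda_j$. The optimizer performs a new annealing run at each iteration.

> **Algorithm 2: Annealed normalized stochastic gradient**
>
> **Input:** $\gamma>0$, $N\ge1$, and rules for choosing run lengths $T_n$ and rates.
>
> For $n=0,\dots,N-1$:
>
> 1. Obtain $X_1$ from Algorithm 1 at $\theta_n$, and sample $X_2,\dots,X_{T_n}$ with kernel $P_{\theta_n}$.
> 2. Set $\hat g_n=\nabla V_0(\theta_n)\pm T_n^{-1}\sum_{i=1}^{T_n}H_{\theta_n}(X_i)$.
> 3. Set $\theta_{n+1}=\theta_n-\gamma\,\hat g_n/\|\hat g_n\|$.
>
> **Output:** $\theta_R$, with $R$ uniform on $\{0,\dots,N-1\}$.

Normalized steps are standard (see Cutkosky and Mehta, 2020). Here they limit the damage from a failed annealing run, and they bound the length of later annealing paths.

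## 3 Convergence results of annealed stochastic gradient algorithms

An *error profile* is a positive sequence $(\mathsf e(n))_{n\ge1}$ such that $\mathsf e(n)$ is non-increasing and $n\,\mathsf e(n)^2$ is non-decreasing. Its run length function is
$$
\tau(\delta)=\inf\{n\ge1:\mathsf e(n)\le\delta\}\in\mathbb N\cup\{\infty\}.
$$
We work under two assumptions.

**A1.** The gradient of $V$ is $L$-Lipschitz, and $V(0)-\inf V\le\Delta$, where $\Delta\ge1$.

**A2.** For all $\theta$ and $n$, the chain with kernel $P_\theta$ and $X_1\sim\pi_\theta$ satisfies
$$
\mathbb E\Big\|\frac1n\sum_{i=1}^n\bar H_\theta(X_i)\Big\|^2\le\mathsf e(n)^2 .
$$

The monotonicity conditions are mild. If the left-hand side is bounded, uniformly in $\theta$, by a positive sequence $\bar e(n)^2\to0$, then $\mathsf e(n)^2=\sup_m\bar e(m)^2\min(1,m/n)$ is an error profile that satisfies A2 and tends to zero. Profiles with a positive limit are also allowed.

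### 3.1 Convergence of multi-level annealing

Given $T=2^J$, consider three choices of rates. Unlisted rates are zero.

| Choice | Rates | Expected number of moves |
|---|---|---|
| Geometric | $\lambda_j=JT2^{-j}$ for $j<J$ | $J^2T$ |
| Tuned | $\lambda_j=\Lambda\,2^{-j/2}\mathsf e(2^j)/\mathsf e(T)^2$ for $j<J$ | $\Lambda^2/\mathsf e(T)^2\le J^2T$ |
| Single-level | $\lambda_0=2T$ | $2T$ |

Here $\Lambda=\sum_{j<J}2^{j/2}\mathsf e(2^j)$. The geometric choice uses the same law of chain lengths as the multi-level gradient estimator, and requires no knowledge of the profile. The tuned choice is the allocation of Giles (2008).

**Theorem 3.1.** *Assume A2. Run Algorithm 1 with geometric or tuned rates or, if every $P_\theta$ is $\pi_\theta$-reversible, with single-level rates. The law $\mu$ of the output satisfies*
$$
\mathsf d_{\rm tv}(\mu,\pi_\theta)\le2\,\|\theta\|\,\mathsf e(T).
$$

An assumption on the single observable $H_\theta$ therefore controls the whole distribution. The reason is that $\bar H_\theta$ is both the noise of the gradient estimator and the derivative of $\log\pi_\theta$.

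### 3.2 Upper and lower complexity bounds

**Theorem 3.2.** *Assume A1–A2, and suppose that $T_*=2\tau(\varepsilon/(64\Delta))$ is finite. Run Algorithm 2 with $\gamma=\varepsilon/(4L)$ and $N=\lceil32L\Delta/\varepsilon^2\rceil$. Let $T_n$ be the smallest power of two such that*
$$
8\,\mathsf e(T_n)\le\min\{\varepsilon,\ 1/\|\theta_n\|\},
$$
*and use rates as in Theorem 3.1. Then $\mathbb E\|\nabla V(\theta_R)\|\le\varepsilon$. The expected number of calls is at most $NT_*(2+\log_2^2T_*)$ with geometric or tuned rates. It is at most $4NT_*$ for reversible kernels with single-level rates.*

Fix $L$, $\Delta$ and $\mathsf e$. Let $\mathcal C(\varepsilon)$ be the infimum of the worst-case expected number of calls, over algorithms whose output satisfies $\mathbb E\|\nabla V(\hat\theta)\|\le\varepsilon$ on every instance obeying A1–A2, in every dimension. Define $\mathcal C_{\rm rev}(\varepsilon)$ in the same way for reversible instances, so that $\mathcal C_{\rm rev}\le\mathcal C$.

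**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for every error profile and every $\varepsilon^2\le cL\Delta$,*
$$
\mathcal C_{\rm rev}(\varepsilon)\ \ge\ c\,\frac{L\Delta}{\varepsilon^2}\Big\{\tau\Big(\frac{2000\,\varepsilon}{\Delta}\Big)-1\Big\}.
$$

**Corollary 3.4.** *Let $\varepsilon^2\le cL\Delta$. In (i) and (ii), assume also that $\varepsilon\le\sigma\Delta/4000$.*

*(i) If $\mathsf e(n)=\sigma n^{-1/2}$, then*
$$
\mathcal C_{\rm rev}(\varepsilon)=\Theta\Big(\frac{L\Delta^3\sigma^2}{\varepsilon^4}\Big),
$$
*and $\mathcal C(\varepsilon)$ exceeds this by at most a factor $\mathcal O(\log^2(\sigma\Delta/\varepsilon))$.*

*(ii) If $\mathsf e(n)=\sigma n^{-\alpha}$ with $0<\alpha<1/2$, then $\mathcal C_{\rm rev}(\varepsilon)$ and $\mathcal C(\varepsilon)$ are both of order $L\Delta\varepsilon^{-2}(\sigma\Delta/\varepsilon)^{1/\alpha}$, with constants depending only on $\alpha$.*

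*(iii) Let $\mathsf e_\infty=\lim_n\mathsf e(n)$. Both complexities are finite if $\mathsf e_\infty<\varepsilon/(64\Delta)$, and both are infinite if $\mathsf e_\infty>2000\,\varepsilon/\Delta$.*

By (i), the worst-case price of dropping all mixing assumptions is a factor $\Delta^2$ relative to independent sampling, when the kernels are reversible. This factor comes from iterates at distance of order $\Delta/\varepsilon$ from the origin. It disappears for a fixed coercive objective.

**Corollary 3.5.** *Assume A1–A2 with $\mathsf e(n)=\sigma n^{-1/2}$ and reversible kernels. If $V$ has bounded sublevel sets, the single-level method of Theorem 3.2 uses at most $(2^{14}+o(1))\,L\Delta\sigma^2\varepsilon^{-4}$ calls in expectation as $\varepsilon\to0$.*

### 3.3 Verifying assumption A2

**Proposition 3.6.** *Fix $\theta$, and let $e_\theta(n)^2$ be the left-hand side in A2.*

*(i) If $P_\theta$ is reversible and $H_\theta\in L^2(\pi_\theta)$, then $n\,e_\theta(n)^2\le\pi_\theta(\|\bar H_\theta\|^2)+\lim_m m\,e_\theta(m)^2$.*

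*(ii) If $\|\bar H_\theta\|\le G$, then $e_\theta(n)^2\le4G^2n^{-1}\sum_{k<n}\int\mathsf d_{\rm tv}(P_\theta^k(x,\cdot),\pi_\theta)\,\pi_\theta(\mathrm dx)$.*

**Metropolis–Hastings kernels.** Random walk Metropolis and the Metropolis-adjusted Langevin algorithm are reversible. By (i), it suffices that the variance and the asymptotic variance of the score be bounded in $\theta$. At fixed $\theta$, finiteness of these quantities is the variance condition in the central limit theorem of Kipnis and Varadhan (1986).

**Slow or metastable kernels.** Part (ii) only involves convergence from a typical starting point. It allows polynomial rates. It also allows traps of small stationary mass that are never left, which give $\mathsf e_\infty>0$.

**An exponential separation.** Let $\mathbb X=\{0,1\}$, $p_\theta(x)=\exp(\theta x)$ and $\kappa_\theta=\pi_\theta(0)\pi_\theta(1)$. Take $P_\theta(x,\cdot)=(1-\kappa_\theta)\delta_x+\kappa_\theta\pi_\theta$. Each kernel is uniformly ergodic. The autocovariances of the score are $\kappa_\theta(1-\kappa_\theta)^k$, so A2 holds with $\mathsf e(n)^2=2/n$.

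Now let $\theta\ge3$ and $n\le\exp(\theta)/4$. A chain restarted from $\pi_0$ spends all $n$ steps at $0$ with probability at least $3/8$, whereas $h(\theta)>0.95$. Its average has bias above $0.3$, as does any multi-level estimator with the same mean. Algorithm 1 reaches any fixed total variation accuracy in $\mathcal O(\theta^2)$ expected moves.

## 4 Application to Importance Weighted Autoencoders

For an observation $y$, take the unnormalized density $z\mapsto p_\theta(y,z)$, so that $\pi_\theta=p_\theta(\cdot\mid y)$. Let $q(\cdot\mid y)>0$ be an encoder, which may be any fixed measurable function of $\theta$. Set $w_\theta(z)=p_\theta(z\mid y)/q(z\mid y)$.

The chain used by Godichon-Baggioni et al. (2026) is iterated sampling importance resampling. It adds $k-1\ge1$ independent draws from $q$ to the current state, and selects one of the $k$ points with probability proportional to its weight. This kernel is reversible (Andrieu et al., 2018). Its holding probability at $z$ is at least $w_\theta(z)/(w_\theta(z)+k-1)$. For continuous latent variables, it is therefore not geometrically ergodic when $w_\theta$ is essentially unbounded (Roberts and Tweedie, 1996).

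The following bound is in the spirit of Deligiannidis and Lee (2018).

**Proposition 4.1.** *For this kernel,*
$$
n\,e_\theta(n)^2\le\frac{2}{k-1}\Big\{\pi_\theta\big(w_\theta\|\bar H_\theta\|^2\big)+\big(\pi_\theta(w_\theta)+k-2\big)\,\pi_\theta\big(\|\bar H_\theta\|^2\big)\Big\}.
$$

For the negative log-likelihood of $y_1,\dots,y_m$, run one independent chain per observation, so that one move updates all $m$ chains. The product kernel is reversible, and the mean squared errors add. Suppose that the individual scores are bounded by $G$, and that the weights for $y_i$ have second moment under the encoder at most $\chi_i$, for all $\theta$. Then A2 holds with $\mathsf e(n)=\sigma n^{-1/2}$ and
$$
\sigma^2=2G^2\sum_{i=1}^m\Big(1+\frac{5\chi_i}{k-1}\Big).
$$
Theorem 3.2 then gives a fully explicit guarantee without bounded weights.

## 5 Discussion

For likelihood objectives with a tractable initial distribution, the stationary error of the gradient estimator determines the minimax cost of optimization. The upper bound relies on Fisher's identity, and so does not cover general stochastic approximation. The hard instances have very large dimension and very large scores on rare states. Restricting either may lower the complexity.

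One gap remains between the bounds. For non-reversible kernels, we do not know whether the squared logarithm in Corollary 3.4(i) is necessary. Encoders trained jointly with $\theta$ are also not covered.

## A Controls of the annealed chain

Define
$$
\mathcal E_{\theta,n}(\varphi)=\frac12\iint\pi_\theta(\mathrm dx)P^n_\theta(x,\mathrm dx')\{\varphi(x')-\varphi(x)\}^2,\qquad \mathcal E_\theta=\sum_j\lambda_j\,\mathcal E_{\theta,2^j}.
$$

**Lemma A.1.** *Under the assumptions of Theorem 3.1, for every $\theta$, unit vector $u$ and bounded measurable $\varphi$,*
$$
\big|\pi_\theta(\langle u,\bar H_\theta\rangle\,\varphi)\big|\le\mathsf e(T)\Big\{\operatorname{osc}\varphi+\sqrt{\mathcal E_\theta(\varphi)}\Big\}.
$$

*Proof.* Drop the index $\theta$, set $f=\langle u,\bar H\rangle$, and write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$.

**Geometric and tuned rates.** We use a dyadic decomposition of the kind found in martingale approximation (Maxwell and Woodroofe, 2000; Peligrad and Utev, 2005). Let $A_n=n^{-1}\sum_{k<n}P^k$. The variable $A_nf(X_1)$ is the conditional expectation of $n^{-1}\sum_{i\le n}f(X_i)$ given $X_1$. Hence $\|A_nf\|_\pi\le\mathsf e(n)$. Since $A_{2n}=\frac12(I+P^n)A_n$,
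$$
f=A_Tf+\frac12\sum_{j<J}(I-P^{2^j})A_{2^j}f. \tag{1}
$$
Let $X\sim\pi$ and $X'\sim P^n(X,\cdot)$. By invariance, $X'\sim\pi$. Thus, for $\psi\in L^2(\pi)$,
$$
\big|\pi\big(\varphi\,(I-P^n)\psi\big)\big|=\big|\mathbb E[\psi(X')\{\varphi(X')-\varphi(X)\}]\big|\le\|\psi\|_\pi\sqrt{2\,\mathcal E_n(\varphi)}.
$$
The function $A_Tf$ is centred, so (1) and the Cauchy–Schwarz inequality give
$$
|\pi(f\varphi)|\le\mathsf e(T)\operatorname{osc}\varphi+\sum_{j<J}\mathsf e(2^j)\sqrt{\mathcal E_{2^j}(\varphi)}
\le\mathsf e(T)\operatorname{osc}\varphi+\Big(\sum_{j<J}\frac{\mathsf e(2^j)^2}{\lambda_j}\Big)^{1/2}\sqrt{\mathcal E(\varphi)}.
$$
The last sum is at most $\mathsf e(T)^2$. For tuned rates, this follows by substitution. For geometric rates, it follows from $2^j\mathsf e(2^j)^2\le T\mathsf e(T)^2$.

**Single-level rates.** Now $P$ is self-adjoint. Let $m_f$ be the spectral measure of $f$ on $[-1,1]$, and set $\psi_T(\xi)=T^{-2}\sum_{i,k\le T}\xi^{|i-k|}\ge0$. Assumption A2 gives $\int\psi_T\,\mathrm dm_f\le\mathsf e(T)^2$.

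For $\xi\in[0,1]$, each row of this double sum is at least the first row. With $v=T(1-\xi)$, we have $\xi^T\le\exp(-v)\le(1+v)^{-1}$, and therefore
$$
\psi_T(\xi)\ge\frac1T\sum_{k<T}\xi^k\ge\frac1{1+T(1-\xi)}.
$$
For $\xi<0$, the right-hand side is at most $1/T$. Consequently,
$$
\int\frac{m_f(\mathrm d\xi)}{1+T(1-\xi)}\le\mathsf e(T)^2+\frac{\mathsf e(1)^2}{T}\le2\,\mathsf e(T)^2 .
$$
The Cauchy–Schwarz inequality for the positive operator $I+T(I-P)$ now yields
$$
\pi(f\varphi)^2\le2\,\mathsf e(T)^2\{\operatorname{Var}_\pi\varphi+T\mathcal E_1(\varphi)\}\le\mathsf e(T)^2\{(\operatorname{osc}\varphi)^2+\mathcal E(\varphi)\}.\qquad\square
$$

### A.1 Proof of Theorem 3.1

We propagate an exponential test function backwards and finish with Hoeffding's lemma, as in He et al. (2026, Lemma 4.1). Keeping its oscillation small removes the need for reversibility.

Set $b=\|\theta\|\mathsf e(T)$. The claim is immediate if $b=0$ or $b>1$, so assume $0<b\le1$. Let $(X_s)_{s\in[0,1]}$ be the jump process of Algorithm 1. Write $\lambda=\sum_j\lambda_j$ and $Q_s=\sum_j\lambda_jP_{s\theta}^{2^j}$. Fix $A\in\mathcal X$, and define
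$$
u_s(x)=\mathbb E[\exp(b\mathbf 1_A(X_1))\mid X_s=x],\qquad\varphi_s=\log u_s\in[0,b].
$$
Conditioning on the first jump gives
$$
u_s(x)=\exp(-\lambda(1-s))\,u_1(x)+\int_s^1\exp(-\lambda(r-s))\,Q_ru_r(x)\,\mathrm dr .
$$
For every $x$, the function $s\mapsto\varphi_s(x)$ is therefore Lipschitz, and for almost every $s$,
$$
\partial_s\varphi_s(x)=-\int Q_s(x,\mathrm dx')\big\{\exp(\varphi_s(x')-\varphi_s(x))-1\big\}.
$$
For $v\ge-1$, we have $\exp(v)-1\ge v+v^2/3$. The linear term integrates to zero against $\pi_{s\theta}$, by invariance. Hence
$$
\pi_{s\theta}(\partial_s\varphi_s)\le-\tfrac23\,\mathcal E_{s\theta}(\varphi_s).
$$
Moreover, $\partial_s\pi_{s\theta}(x)=\langle\theta,\bar H_{s\theta}(x)\rangle\pi_{s\theta}(x)$. Integrate the derivative of $\pi_{s\theta}(x)\varphi_s(x)$ in $s$ and $x$. Fubini's theorem applies because $\varphi_s$ and $\partial_s\varphi_s$ are bounded and $\pi_{s\theta}(\|\bar H_{s\theta}\|)\le\mathsf e(1)$. By Lemma A.1,
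$$
b\,\pi_\theta(A)-\pi_0(\varphi_0)\le\int_0^1\Big\{b^2+b\sqrt{\mathcal E_{s\theta}(\varphi_s)}-\tfrac23\mathcal E_{s\theta}(\varphi_s)\Big\}\mathrm ds\le\frac{11}8b^2 .
$$
Jensen's inequality and Hoeffding's lemma give
$$
\pi_0(\varphi_0)\le\log\mu(\exp(b\mathbf 1_A))\le b\,\mu(A)+b^2/8.
$$
Thus $\pi_\theta(A)-\mu(A)\le3b/2$ for every $A$. $\square$

### A.2 Proof of Propositions 3.6 and 4.1

For a reversible kernel, let $m$ be the sum of the spectral measures of the coordinates of $\bar H_\theta$. Then $e_\theta(n)^2=\int\psi_n\,\mathrm dm$, where
$$
n\psi_n(\xi)=1+2\sum_{1\le k<n}(1-k/n)\xi^k.
$$
This expression converges to $(1+\xi)/(1-\xi)$. It increases with $n$ for $\xi\ge0$, and lies in $[0,1]$ for $\xi<0$. Hence
$$
n\,e_\theta(n)^2\le\int\Big(1+\frac{1+\xi}{1-\xi}\Big)m(\mathrm d\xi)=\int\frac{2\,m(\mathrm d\xi)}{1-\xi}, \tag{2}
$$
which proves Proposition 3.6(i). For (ii), use $\|P^k_\theta\bar H_\theta(x)\|\le2G\,\mathsf d_{\rm tv}(P^k_\theta(x,\cdot),\pi_\theta)$ and sum the autocovariances.

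For Proposition 4.1, drop $\theta$ and assume that the right-hand side is finite. The weights have mean one under $q$, so Jensen's inequality gives
$$
P(z,\mathrm dz')\ge\frac{(k-1)\,\pi(\mathrm dz')}{w(z)+w(z')+k-2}.
$$
Let $f$ be a coordinate of $\bar H$, and let $\varphi\in L^2(\pi)$. Apply the Cauchy–Schwarz inequality to
$$
\pi(f\varphi)=\frac12\iint\{f(z)-f(z')\}\{\varphi(z)-\varphi(z')\}\,\pi(\mathrm dz)\pi(\mathrm dz').
$$
This gives $\pi(f\varphi)^2\le b_f\,\mathcal E_1(\varphi)$, where
$$
b_f=\frac{\pi(wf^2)+(\pi(w)+k-2)\,\pi(f^2)}{k-1}.
$$
For $\varphi=((1+\delta)I-P)^{-1}f$, we have $\mathcal E_1(\varphi)\le\pi(f\varphi)$, and so $\pi(f\varphi)\le b_f$. Letting $\delta\downarrow0$ gives $\int(1-\xi)^{-1}m_f(\mathrm d\xi)\le b_f$. Sum over the coordinates and use (2). $\square$

## B Rates of convergence of the annealed optimization

### B.1 Proof of Theorem 3.2

For $n<N$, we have $\|\theta_n\|\le n\gamma\le8\Delta/\varepsilon$. Since $\Delta\ge1$, it follows that $T_n\le T_*$. An iteration uses $2T_n$ calls besides its annealing moves. The table in Section 3.1 then gives the cost bounds.

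Condition on the past, and write $g=\nabla V(\theta_n)$. For every $v$,
$$
\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|.
$$
If $X_1$ had law $\pi_{\theta_n}$, A2 would give $\mathbb E\langle g,\hat g_n/\|\hat g_n\|\rangle\ge\|g\|-\varepsilon/4$. By Theorem 3.1, its actual law is within total variation $1/4$ of $\pi_{\theta_n}$. The inner product lies in $[-\|g\|,\|g\|]$, so its actual expectation is at least $\|g\|/2-\varepsilon/4$.

By A1 and $L\gamma=\varepsilon/4$,
$$
\mathbb EV(\theta_{n+1})\le\mathbb EV(\theta_n)-\frac\gamma2\,\mathbb E\|\nabla V(\theta_n)\|+\frac{3\gamma\varepsilon}8. \tag{3}
$$
Summing over $n$ gives $\mathbb E\|\nabla V(\theta_R)\|\le2\Delta/(\gamma N)+3\varepsilon/4\le\varepsilon$. $\square$

### B.2 Proof of Corollaries 3.4 and 3.5

For $\mathsf e(n)=\sigma n^{-\alpha}$, we have $\tau(\delta)=\lceil(\sigma/\delta)^{1/\alpha}\rceil$. If $\alpha<1/2$, tuned rates cost $\Lambda^2/\mathsf e(T)^2\le T(2^{1/2-\alpha}-1)^{-2}$ moves. Corollary 3.4 now follows from Theorems 3.2 and 3.3.

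For Corollary 3.5, inequality (3) gives $\mathbb EV(\theta_n)-\inf V\le4\Delta$ for $n<N$. Let $R_v$ be the largest norm on $\{V\le\inf V+v\}$. By Markov's inequality,
$$
\varepsilon^2\,\mathbb E\|\theta_n\|^2\le\varepsilon^2R_v^2+256\Delta^3/v .
$$
Letting $\varepsilon\to0$ and then $v\to\infty$ shows that $\max_{n<N}\mathbb E\|\theta_n\|^2=o(\varepsilon^{-2})$. The expected cost is $4\sum_n\mathbb ET_n$, and $T_n\le1+128\sigma^2(\varepsilon^{-2}+\|\theta_n\|^2)$. This gives the claim. $\square$

## C Proof of Theorem 3.3

Fix an integer $T$ with $\mathsf e(T)\ge2000\,\varepsilon/\Delta$. It suffices to show that $\mathcal C_{\rm rev}(\varepsilon)\ge cL\Delta T/\varepsilon^2$.

The construction has two parts. First, mass passes from an uninformative state to informative states along a segment of length of order $\Delta/\varepsilon$. This transfer is so slow that A2 permits a kernel that refreshes only once every $T$ steps. Second, each informative state adds a tiny mark to the gradient it reveals, and becomes uninformative at points carrying that mark. Each of about $L\Delta/\varepsilon^2$ stages therefore requires a new refresh.

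We use the chain function of Carmon et al. (2020) and the random rotation method of Woodworth and Srebro (2016). Encoding samples in the queries is an idea from adaptive data analysis and generalization lower bounds (Hardt and Ullman, 2014; Amir et al., 2021).

### C.1 The objective

Fix a non-decreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Gamma'\le2$. Let $f:\mathbb R^M\to[-24M,0]$ be the function of Lemma D.1, and set $B=50\sqrt M$. Let $U=(u_1,\dots,u_M)\in\mathbb R^{d\times M}$ have orthonormal columns. For $(t,y)\in\mathbb R\times\mathbb R^d$, define
$$
a(t)=\int_0^t\{\Gamma(s/M-2)-1\}\,\mathrm ds,\qquad g(t,y)=\Gamma(t/M-1)\{1-\Gamma(\|y\|/B-1)\},
$$
$$
\bar V(t,y)=a(t)+\|y\|^2/4+g(t,y)f(U^\top y).
$$

**Lemma C.1.** *The gradient of $\bar V$ is $L_0$-Lipschitz for an absolute constant $L_0$, and $\bar V(0)-\inf\bar V\le27M$. Moreover, $\|\nabla\bar V(t,y)\|>1/2$ unless both $\|y\|\le B$ and $|\langle u_M,y\rangle|\ge1$.*

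*Proof.* We have $\|\nabla g\|=\mathcal O(M^{-1/2})$ and $\|\nabla^2g\|=\mathcal O(M^{-1})$. The product rule and Lemma D.1(i) give the first claim. The second follows from $\bar V(0)=0$ and $a\ge-3M$.

For the last claim, there are three cases. If $t\le2M$, then $\partial_t\bar V=-1+f\,\partial_tg\le-1$. If $\|y\|>B$, then
$$
\|\nabla_y\bar V\|\ge B/2-23\sqrt M-48M/B>1 .
$$
Finally, suppose that $t>2M$, $\|y\|\le B$ and $|\langle u_M,y\rangle|<1$. Lemma D.1(ii), applied to $z=U^\top y$, gives an index $j$ with $|\langle u_j,\nabla_y\bar V\rangle|=|z_j/2+\partial_jf(z)|>1/2$. $\square$

Set
$$
\ell=\frac{4L_0\varepsilon}L,\qquad\beta=4\varepsilon\ell,\qquad M=\Big\lfloor\frac\Delta{27\beta}\Big\rfloor,\qquad\theta=\ell\,(t,y).
$$
For $c$ small enough, $M\ge20$. Moreover,
$$
M\ge\frac{L\Delta}{864L_0\varepsilon^2},\qquad M\ell\ge\frac\Delta{216\,\varepsilon}. \tag{4}
$$
The objective will be $V(\theta)=\beta\bar V(t,y)$, up to an additive constant. It satisfies A1, and $\|\nabla V\|=4\varepsilon\|\nabla\bar V\|$.

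In the rest of this appendix, $N=\lfloor MT/20\rfloor$ is the budget of calls. Gradients are taken in $(t,y)$, and $C$ denotes constants that depend only on $M$ and $\beta$.

### C.2 Marked copies of the objective

For $W\in\mathbb R^{d\times M}$, define
$$
Q[W](t,y)=\exp\{-\beta g(t,y)f(W^\top y)\}\in[1,C],\qquad q=Q[U].
$$
A *label* is a pair $\alpha=(i,A)$ with $i\in[M]$, $A\subset[K]$ and $1\le|A|\le M$. Choose vectors $v_\alpha$ that form an orthonormal family together with the $u_i$. Set
$$
w_{i,A}=u_i+\eta\,v_{i,A},\qquad W_A=(w_{1,A},\dots,w_{M,A}).
$$
For a set $\mathcal S$ of labels, let $A(\mathcal S)$ be a set of largest cardinality among their second components. Ties are broken by a fixed rule, and $A(\emptyset)=\emptyset$. For $k\in[K]$, define
$$
q_{k,\mathcal S}=\begin{cases}
q&\text{if }|A(\mathcal S)|=M,\\
1&\text{if }|A(\mathcal S)|<M\text{ and }k\in A(\mathcal S),\\
Q[W_{A(\mathcal S)\cup\{k\}}]&\text{otherwise.}
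\end{cases} \tag{5}
$$
These functions are joined by a smooth partition of unity:
$$
\chi_\alpha(y)=\Gamma\Big(\frac{|\langle v_\alpha,y\rangle|-r}\delta\Big),\qquad
\omega_{\mathcal S}=\prod_{\alpha\in\mathcal S}\chi_\alpha\prod_{\alpha\notin\mathcal S}(1-\chi_\alpha),\qquad
q_k=\sum_{\mathcal S}\omega_{\mathcal S}\,q_{k,\mathcal S}.
$$

The parameters are chosen in the following order.

1. Choose $0<\zeta\le\min\{1/T,1/(100N)\}$ small enough for Lemma C.3.
2. Choose $0<\eta\le1/(8B)$ small enough for Lemma C.2.
3. Set $r_0=\eta/(15N)$, $m=\lceil4B^2/r_0^2\rceil$ and $\delta=r_0/(100(m+1)^N)$.
4. Choose $K$ large enough for Lemma C.2.
5. Choose $d$ large enough for Lemma C.5.

The threshold $r$ lies in $[r_0,2r_0]$. By Bessel's inequality, if $\|y\|\le2B$, at most $m$ labels satisfy $|\langle v_\alpha,y\rangle|\ge r_0$.

For a family $(b_k)_{k\in[K]}$ of scalars or vectors, write $|b_\cdot|_K=(K^{-1}\sum_k\|b_k\|^2)^{1/2}$.

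**Lemma C.2.** *For $\eta$ small enough and then $K$ large enough, $|q_\cdot-q|_K\le\zeta/2$ and $|\nabla q_\cdot-\nabla q|_K\le\zeta/2$ everywhere.*

*Proof.* If $\|y\|\ge2B$, all these functions equal $1$ and have zero gradient. Suppose that $\|y\|<2B$. Lemma D.1(i) gives $\|\nabla q\|\le C$ and
$$
|Q[W_A]-q|\le C\Big(\sum_i\langle v_{i,A},y\rangle^2\Big)^{1/2},\qquad\|\nabla Q[W_A]-\nabla q\|\le C\eta .
$$
Fix $\mathcal S$. Fewer than $M$ indices $k$ fall in the second case of (5). In the third case, the sets $A(\mathcal S)\cup\{k\}$ are distinct. Bessel's inequality therefore gives
$$
|q_{\cdot,\mathcal S}-q|_K\le CK^{-1/2},\qquad|\nabla q_{\cdot,\mathcal S}-\nabla q|_K\le C(\eta+K^{-1/2}).
$$
We have $\sum_{\mathcal S}\omega_{\mathcal S}=1$ and $\sum_{\mathcal S}\|\nabla\omega_{\mathcal S}\|\le2\sum_\alpha\|\nabla\chi_\alpha\|\le4m/\delta$. Applying the triangle inequality to $q_k-q=\sum_{\mathcal S}\omega_{\mathcal S}(q_{k,\mathcal S}-q)$ and to its gradient gives
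$$
|q_\cdot-q|_K\le CK^{-1/2},\qquad|\nabla q_\cdot-\nabla q|_K\le C\eta+C(1+m/\delta)K^{-1/2}.
$$
Neither $m$ nor $\delta$ depends on $K$, so the claim follows. $\square$

### C.3 The model and its kernels

Let $\mathbb X=\{\circ,\dagger\}\cup[K]$, with the counting measure. Write $\bar q=K^{-1}\sum_kq_k$, and set
$$
\rho(t)=\zeta+(1-2\zeta)\cos^2\big(\tfrac\pi2\Gamma(t/M)\big),\qquad D(t,y)=\exp\{-\beta(a(t)+\|y\|^2/4)\}.
$$
Define
$$
p_\theta(\circ)=D\rho,\qquad p_\theta(k)=\frac{D(1-\rho)q_k}K,\qquad p_\theta(\dagger)=D\,b_\dagger,
$$
where $b_\dagger=\zeta(2q-1)+(1-\rho)(q-\bar q)$. Lemma C.2 gives $\zeta/2\le b_\dagger\le2\zeta q$, so the weights are positive and smooth.

We have $q=1$ for $t\le M$, and $\rho=\zeta$ for $t\ge M$. Thus $\rho(q-1)=\zeta(q-1)$ everywhere, and summing the weights gives $Z=(1+\zeta)Dq$. Hence $V=-\log Z$ equals $\beta\bar V-\log(1+\zeta)$, as required. The kernels are
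$$
P_\theta(x,\cdot)=(1-1/T)\,\delta_x+\pi_\theta/T ,
$$
and they are reversible.

**Lemma C.3.** *For $\zeta$ small enough in terms of $M$ and $\beta$, this model satisfies A2.*

*Proof.* Let $\mathcal I$ be the trace of the covariance of $\nabla\log p$ under $\pi_\theta$. For every vector $v$, we have $\mathcal I\le\pi_\theta(\|\nabla\log p-v\|^2)$.

If $t\le M$, then $q=q_k=1$ with zero gradients. Taking $v=\nabla\log D$ gives
$$
\mathcal I\le\frac{\rho'^2}{\rho(1-\rho)}\le\frac{4\pi^2}{M^2}\le\frac{40}{M^2}.
$$
If $t\ge M$, take $v=\nabla\log(Dq)$. The states $\circ$ and $\dagger$ have total mass at most $3\zeta$. On them, $\|\nabla\log p-v\|\le C$, because $\|\nabla b_\dagger\|\le C\zeta$ and $b_\dagger\ge\zeta/2$. Each state $k$ has mass at most $C/K$, and
$$
\|\nabla\log q_k-\nabla\log q\|\le\|\nabla q_k-\nabla q\|+C|q_k-q|.
$$
Lemma C.2 then gives $\mathcal I\le C\zeta$, which is at most $40/M^2$ for $\zeta$ small.

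Returning to the variable $\theta$ and using (4),
$$
2\,\pi_\theta(\|\bar H_\theta\|^2)\le\frac{80}{(M\ell)^2}\le\Big(\frac{2000\,\varepsilon}\Delta\Big)^2\le\mathsf e(T)^2.
$$
The autocorrelations are $(1-1/T)^k$. Therefore $e_\theta(n)^2\le\mathsf e(T)^2\min(1,T/n)\le\mathsf e(n)^2$, by the two monotonicity properties of the profile. $\square$

### C.4 The information available to an algorithm

Let $O$ be the matrix with columns $(u_i)$ and $(v_\alpha)$. Draw $O$ uniformly among matrices with orthonormal columns, and draw $r$ independently and uniformly in $[r_0,2r_0]$. Consider an algorithm that makes at most $N$ calls. Write
$$
\mathcal S(y)=\{\alpha:|\langle v_\alpha,y\rangle|>r\}.
$$

Define an *ideal oracle* by making two changes:

- Draws and refreshes use $\tilde\pi_\theta=\rho(t)\delta_\circ+(1-\rho(t))\,\mathrm{Unif}[K]$ in place of $\pi_\theta$. They are generated from auxiliary variables independent of $(O,r)$.
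- An evaluation at state $k$ uses the value and gradient of $q_{k,\mathcal S}$ in place of those of $q_k$, with $\mathcal S$ frozen at $\mathcal S(y)$.

This oracle never returns $\dagger$.

**Lemma C.4.** *The real and ideal runs can be coupled to agree with probability at least $0.96$.*

*Proof.* We have $(\tilde\pi_\theta(\circ)-\pi_\theta(\circ))_+\le\zeta$. Lemma C.2 gives $\sum_k|\tilde\pi_\theta(k)-\pi_\theta(k)|\le3\zeta/2$. Thus $\mathsf d_{\rm tv}(\pi_\theta,\tilde\pi_\theta)\le3\zeta$. Under successive maximal couplings, the probability that the first disagreement occurs at a draw or a move is at most $3\zeta N\le0.03$.

An evaluation can differ only if $\|y\|<2B$ and $|\langle v_\alpha,y\rangle|\in[r,r+\delta]$ for some $\alpha$. Consider the ideal run, and fix all its randomness except $r$. At a given point with $\|y\|<2B$, the set $\mathcal S(y)$ takes at most $m+1$ values as $r$ varies. There are therefore at most $(m+1)^{n-1}$ possibilities for the $n$-th call. Each excludes at most $m$ intervals of length $\delta$ for $r$. Their total length is at most $(m+1)^N\delta=r_0/100$. $\square$

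From now on, consider the ideal run. An evaluation at a state $k$ with $\|y\|<2B$ is said to *reveal* the following vectors.

- In the first case of (5), it reveals all the $u_i$.
- In the third case, let $A'=A(\mathcal S(y))\cup\{k\}$. Let $j$ be the largest index with $|\langle w_{j,A'},y\rangle|>1/2$, or $j=0$ if there is none. The evaluation reveals the vectors $w_{i,A'}$ and the labels $(i,A')$, for $i\le\min(j+1,M)$.

All other calls reveal nothing. The *type* of an answer records its case and, when relevant, $A'$ and $j$. There are finitely many types, and their number does not depend on $d$. By Lemma D.1(iii), each answer is determined by the query, the auxiliary variables, the type and the revealed vectors.

Let $y_n$ be the $y$-component of the $n$-th query, and treat the output as a last query. Let $E_n$ be the span of the vectors $O^\top w$, where $w$ ranges over those revealed before that query.

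**Lemma C.5.** *For $d$ large enough, with probability at least $0.99$, every $y_n$ with $\|y_n\|\le2B$ satisfies $\operatorname{dist}(O^\top y_n,E_n)\le r_0/2$.*

*Proof.* Let $d_0$ be the number of columns of $O$. Fix the algorithm's randomness, the auxiliary variables and a sequence of types. Replay the algorithm with answers computed from these types, using a default answer whenever a type does not fit the call.

In this replay, $E_n$ is deterministic, and $y_n$ is a function of the restriction of $O$ to $E_n$. Given this restriction, for each unit vector $b\perp E_n$, the vector $Ob$ is uniform on the unit sphere of $(OE_n)^\perp$. Hence
$$
\mathbb E\big[\operatorname{dist}(O^\top y_n,E_n)^2\,\mathbf 1_{\{\|y_n\|\le2B\}}\big]\le\frac{4B^2d_0}{d-d_0}.
$$
The actual ideal run is one of these replays. Apply Markov's inequality and a union bound over $n$ and all sequences of types, and take $d$ large. $\square$

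Let $\mathcal T\subset[K]$ be the set of states in $[K]$ returned during the run.

**Lemma C.6.** *Suppose that the event of Lemma C.5 occurs and that $|\mathcal T|<M$. Then the output satisfies $\|\nabla V\|>2\varepsilon$.*

*Proof.* We show by induction over the calls that the first case of (5) never occurs, and that
$$
\text{every revealed label }(i,A)\text{ satisfies }A\subset\mathcal T\text{ and }|A|\ge i. \tag{6}
$$
Assume that this holds before a query $y$ with $\|y\|<2B$. By Lemma C.5,
$$
O^\top y=\sum_{(i,A)\text{ revealed}}c_{i,A}\,O^\top w_{i,A}+\xi,\qquad\|\xi\|\le r_0/2 .
$$
This has two consequences.

(a) *Every label in $\mathcal S(y)$ has been revealed.* Any other label satisfies $|\langle v_\alpha,y\rangle|\le r_0/2<r$.

(b) *If $|\langle u_j,y\rangle|\ge1/4$, then $\mathcal S(y)$ contains a label $(j,A)$.* Indeed, $|\sum_Ac_{j,A}|\ge1/4-r_0/2\ge1/5$, and this sum has at most $N$ terms. Some $A$ therefore satisfies
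$$
|\langle v_{j,A},y\rangle|\ge\frac\eta{5N}-\frac{r_0}2=\frac52r_0>r .
$$

By (a) and (6), $A(\mathcal S(y))\subset\mathcal T$. This excludes the first case of (5).

In the third case, $A'\subset\mathcal T$, since $k\in\mathcal T$. If $j=0$, only $(1,A')$ is revealed, and (6) persists. If $j\ge1$, then $|\langle u_j,y\rangle|\ge1/2-2B\eta\ge1/4$. By (a), (b) and (6), we get $|A(\mathcal S(y))|\ge j$. Since $k\notin A(\mathcal S(y))$, it follows that $|A'|\ge j+1$. This completes the induction.

Suppose that the output had $\|y\|\le B$ and $|\langle u_M,y\rangle|\ge1$. Then (a), (b) and (6) would give a subset of $\mathcal T$ of size $M$, which is impossible. Lemma C.1 concludes the proof. $\square$

**Conclusion.** Each call to the ideal oracle returns a new element of $[K]$ with conditional probability at most $1/T$. Thus $\mathbb E|\mathcal T|\le N/T\le M/20$, and $\mathbb P(|\mathcal T|\ge M)\le0.05$. By Lemmas C.4–C.6, any algorithm making at most $N$ real calls outputs a point with $\|\nabla V\|>2\varepsilon$ with probability at least $0.9$, on the random instance.

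Now suppose that an algorithm makes at most $N/10$ calls in expectation on every instance. Stopping it after $N$ calls changes its output with probability at most $0.1$. On some instance, it therefore has $\mathbb E\|\nabla V(\hat\theta)\|\ge1.6\,\varepsilon$. Hence
$$
\mathcal C_{\rm rev}(\varepsilon)\ge N/10\ge MT/400,
$$
and (4) proves the theorem. $\square$

## D Technical results

Let $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$, and $\Psi(s)=0$ otherwise. Let $\Phi(s)=\int_{-\infty}^s\exp((1-v^2)/2)\,\mathrm dv$. For $z\in\mathbb R^M$, define
$$
f(z)=-12M-\Psi(1)\Phi(z_1)+\sum_{i=2}^M\big\{\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i)\big\}.
$$

**Lemma D.1.** *The function $f$ is $C^\infty$ and has the following properties.*

*(i) We have $-24M\le f\le0$ and $\|\nabla f\|\le23\sqrt M$, and $\nabla f$ is $152$-Lipschitz.*

*(ii) If $|z_M|<1$, there is an index $j$ such that $|z_j|<1$ and $|\partial_jf(z)|>1$.*

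*(iii) Suppose that $|z_i|\le1/2$ for all $i>j$. Then $\partial_if(z)=0$ for $i>j+1$. Setting the coordinates with index above $j+1$ to zero changes neither $f(z)$ nor $\nabla f(z)$.*

*Proof.* Up to the constant $-12M$, this is the function of Carmon et al. (2020). The range follows from $\sup\Psi\cdot\sup\Phi<12$, since at most one product in each summand is non-zero. The derivative bounds in (i) are in Lemma 2 of Arjevani et al. (2023), and (ii) is Lemma 2 of Carmon et al. (2020). For (iii), both $\Psi$ and $\Psi'$ vanish on $(-\infty,1/2]$. The summands with $i\ge j+2$ therefore vanish together with their gradients, and the remaining terms involve only $z_1,\dots,z_{j+1}$. $\square$
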